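# Economic lot-sizing with remanufacturing: worst-case gaps and a stronger formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shortest path formulation of lot-sizing with remanufacturing links two networks, each of which is exact for one of the two inventories. We ask how much can be lost in linking them. We assume time-invariant unit costs, that remanufacturing and holding returns cost no more per unit than manufacturing and holding serviceables, and, if the unit costs differ, that total returns do not exceed total demand. Let ρ be the ratio of the largest to the smallest set-up cost. We show that the worst-case ratio of the optimum to the LP bound is exactly 1+ρ. This holds for joint set-ups, and for separate set-ups if the manufacturing set-up is at least as expensive as the remanufacturing set-up in each period. The (l,S,WW) formulation has the same worst case. If set-up costs are time-invariant and manufacturing has the cheaper one, the ratio is at most 8 for the shortest path formulation, but unbounded for (l,S,WW). Finally, we give a polynomial-size formulation for separate set-ups whose ratio is at most 15 for all time-invariant set-up costs. If the two holding costs are equal, its ratio is at most 2 for arbitrary set-up costs.

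**Keywords:** Lot-sizing, remanufacturing, reformulations, integrality gap

## 1 Introduction

In lot-sizing with remanufacturing, a known demand is met with new items and with used items that have been returned and restored. Both kinds are called serviceables. A production plan trades off set-up costs, unit costs and the holding costs of returns and serviceables. The two processes have either separate set-ups (ELSRs) or one joint set-up (ELSRj).

Retel Helmrich et al. (2010) prove that both variants are NP-hard and propose a shortest path formulation (SP). It treats each inventory as a classic lot-sizing problem, represents it by a network in the manner of Eppen and Martin (1987), and requires the two networks to agree on the remanufactured quantities. They also adapt the (l,S,WW) inequalities of Pochet and Wolsey (1994). The average LP gaps that they report for SP are below 10% for ELSRs and below 4% for ELSRj. Since each network is exact on its own, the whole gap comes from the link between them. How large can it become, and does the loss build up over a long horizon?

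We answer this question under the economic assumptions that those authors discuss, stated as (A) below. The main step is a rounding procedure that needs only one extra set-up for each set-up that the LP pays for. For time-invariant set-up costs, the worst-case ratio turns out to be exactly 2 for ELSRj. For ELSRs it is exactly 1+κ, where κ ≥ 1 is the ratio of the manufacturing to the remanufacturing set-up cost. For κ < 1, we show that SP has a bounded ratio and (l,S,WW) does not. Thus an expensive manufacturing set-up is the only way for SP to become arbitrarily weak in this setting. We remove this weakness with a new formulation.

We are not aware of an earlier formulation of ELSRs with a proven constant ratio, or of an earlier worst-case analysis of SP. Teunter et al. (2006) solve ELSRj with time-invariant costs by dynamic programming and give heuristics for both variants. Cunha and Melo (2016) study multicommodity and strengthened Wagner-Whitin formulations, and Syed Ali et al. (2018) compare reformulations and valid inequalities theoretically and computationally. Arulselvan et al. (2021) rule out a fully polynomial approximation scheme for general costs, unless P = NP, and solve a special case. Sim (2026) analyses a policy that gives priority to remanufacturing, under an assumption on the returns.

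Two of our tools are borrowed. Choosing set-ups by a random shift is a known technique; see Levi et al. (2008). Rounding through vertices of LPs with few constraints is also standard, and Li (2017) uses it for capacitated lot-sizing. Our bad instances exploit small residual quantities, as does the knapsack example of Carr et al. (2000).

Section 2 defines the problems and formulations. Section 3 determines the exact worst case, and Section 4 treats κ < 1. The new formulation is in Section 5, and Section 6 concludes.

## 2 The problem and its formulations

### 2.1 Plans and costs

Period $t=1,\dots,T$ has demand $d_t\ge0$ and returns $r_t\ge0$. Their cumulative sums are $D_t$ and $R_t$, with $D_0=R_0=0$ and $D_T>0$. The remanufactured and manufactured quantities are $x^r_t,x^m_t\ge0$, with cumulative sums $X_t$ and $Y_t$. We call $(X,Y)$ a *plan* if, for all $t$,

$$I^r_t:=R_t-X_t\ge0,\qquad I^s_t:=X_t+Y_t-D_t\ge0 .$$

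The total inventory is $E_t:=I^r_t+I^s_t=Y_t+R_t-D_t$.

In ELSRs we pay $K^m_t$ if $x^m_t>0$ and $K^r_t$ if $x^r_t>0$. In ELSRj we pay $K_t$ if $x^m_t+x^r_t>0$. All set-up costs are positive, and $\rho$ is the largest divided by the smallest. If they are time-invariant in ELSRs, we write $\kappa=K^m/K^r$. The variable cost is

$$V=p^rX_T+p^mY_T+\sum_t\left(h^s_tI^s_t+h^r_tI^r_t\right).$$

Throughout the paper we assume

$$h^s_t\ge h^r_t\ge0\ \text{ for all }t,\qquad p^m\ge p^r\ge0,\qquad R_T\le D_T\ \text{ if }p^m>p^r. \tag{A}$$

The instances in the NP-hardness proof for ELSRs of Retel Helmrich et al. (2010) satisfy (A), as do all instances in their tables. Substituting $X_T+Y_T=D_T+I^s_T$ and $Y_T=E_T+D_T-R_T$ gives

$$V=c_0+\sum_t\left(c_tE_t+g_tI^s_t\right),\qquad c_0,c_t,g_t\ge0. \tag{1}$$

Here $c_0=p^rD_T+(p^m-p^r)(D_T-R_T)$, $c_t=h^r_t$ and $g_t=h^s_t-h^r_t$, except that $p^m-p^r$ is added to $c_T$ and $p^r$ to $g_T$.

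A plan with $I^s_T>0$ can be *trimmed* by repeatedly reducing its last lot until $I^s_T=0$. This increases no $E_t$ or $I^s_t$, so it does not increase the cost.

### 2.2 The shortest path and (l,S,WW) formulations

For ELSRs, SP sends one unit of flow from node 1 to node $T+1$ in each of two networks. For $i\le j$, the serviceables network has two arcs from $i$ to $j+1$, with flows $z^{sm}_{ij}$ and $z^{sr}_{ij}$. The returns network has one such arc, with flow $z^r_{ij}$, and also an arc from each $i$ to $T+1$, with flow $f_i$. The remaining constraints are

$$x^m_t=\sum_{j\ge t}(D_j-D_{t-1})z^{sm}_{tj},\qquad x^r_t=\sum_{j\ge t}(D_j-D_{t-1})z^{sr}_{tj}=\sum_{i\le t}(R_t-R_{i-1})z^r_{it},$$

$$\sum_{j\ge t}z^{sm}_{tj}\le y^m_t,\qquad \sum_{j\ge t}z^{sr}_{tj}\le y^r_t,\qquad \sum_{i\le t}z^r_{it}\le y^r_t .$$

The $y$ variables indicate set-ups. Serviceables arcs that cover no demand are left out of the last line. The objective is $V$ plus the set-up costs.

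For ELSRj, a single flow $z^s$ determines $x^m_t+x^r_t$, and $y_t$ replaces both $y^m_t$ and $y^r_t$. For ELSRs we define $y_t=y^m_t+y^r_t$. For any sequence, $y[i,j]$ denotes $y_i+\dots+y_j$.

Consider an LP solution of SP for ELSRs. Put $a^m_{tj}=d_j\sum_{l\ge j}z^{sm}_{tl}$ and $a^r_{tj}=d_j\sum_{l\ge j}z^{sr}_{tl}$ for $t\le j$, and $b_{it}=r_i\sum_{l\le i}z^r_{lt}$ for $i\le t$. One unit of flow crosses each cut between consecutive nodes. Therefore, for $*\in\{m,r\}$,

$$\sum_t(a^m_{tj}+a^r_{tj})=d_j,\qquad a^*_{tj}\le d_jy^*_t,\qquad x^*_t=\sum_ja^*_{tj}, \tag{2}$$

$$\sum_tb_{it}\le r_i,\qquad b_{it}\le r_iy^r_t,\qquad x^r_t=\sum_ib_{it}. \tag{3}$$

The same holds for ELSRj with a single array $a$. In either variant, it follows that

$$I^s_{i-1}\ge\sum_{j=i}^ld_j\,(1-y[i,j]),\qquad I^r_l\ge\sum_{j=i}^lr_j\,(1-y^r[j,l]),\qquad 1\le i\le l\le T. \tag{4}$$

These are the (l,S,WW) inequalities. Formulation WW consists of the plan constraints, (4) and the natural set-up constraints, which bound production in period $t$ by $D_T-D_{t-1}$ times the set-up variable. Retel Helmrich et al. (2010) list the first family in (4) for $i\ge2$; we also include $i=1$.

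Let OPT be the optimal cost and $\mathrm{LP}_F$ the LP bound of formulation $F$. We call $\mathrm{OPT}/\mathrm{LP}_F$ the *gap* of $F$. By the above, $\mathrm{LP}_{WW}\le\mathrm{LP}_{SP}$.

## 3 The exact worst case

### 3.1 Dividing the horizon into blocks

Given weights $\pi_t\ge0$, draw $\theta$ uniformly from $(0,1]$. *Mark* period $t$ if the interval $(\pi[1,t-1],\pi[1,t]]$ meets $\theta+\mathbb Z$. The periods $i,\dots,j$ then contain a mark with probability $\min\{1,\pi[i,j]\}$. If they contain none, then $\pi[i,j]<1$.

Let $s_1<\dots<s_n$ be the marked periods. *Block* $k$ runs from $s_k$ to $e_k:=s_{k+1}-1$, with $e_n=T$. For $t$ in block $k$, define

$$\alpha_t=R_t-R_{s_k},\qquad\beta_t=D_{e_k}-D_t .$$

For $t<s_1$, put $\alpha_t=R_t$ and $\beta_t=0$.

**Lemma 1** *Take an LP solution of WW and mark with weights $\pi\ge y$. Then $n\ge1$, $D_{s_1-1}=0$, $\mathbb E\alpha_t\le I^r_t$ and $\mathbb E\beta_t\le I^s_t$.*

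**Proof** If $l$ is the first period with positive demand, (4) with $i=1$ gives $y[1,l]\ge1$. This proves the first two claims.

A demand $d_j$ with $j>t$ counts in $\beta_t$ only if $t+1,\dots,j$ are unmarked. Hence $\mathbb E\beta_t\le\sum_{j>t}d_j(1-y[t+1,j])^+$. This is at most $I^s_t$ by (4), with $l$ the last period for which the bracket is positive. In the same way, $\mathbb E\alpha_t\le\sum_{j\le t}r_j(1-y^r[j,t])^+\le I^r_t$. □

It is not enough to produce in marked periods only. Returns that arrive within a block would then have to be replaced by new items, and the surplus might stay in stock for the rest of the horizon. The next lemma shows that one more remanufacturing period per block avoids this.

**Lemma 2** *In the setting of Lemma 1, every block $s,\dots,e$ contains a period $m$ with*

$$D_{m-1}-R_s\le Y_e\qquad\text{and}\qquad D_e-R_m\le Y_e .$$

**Proof** If $D_e-R_s\le Y_e$, take $m=s$. Otherwise, let $m$ be the first period of the block with $D_m-R_s>Y_e$. We have $m>s$, because $D_s\le X_s+Y_s\le R_s+Y_e$. So the first inequality holds.

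Put $\mu=y[s+1,m]$ and $\nu=y[m+1,e]$, so that $\mu+\nu<1$. By (4),

$$I^r_m\ge(1-\mu)(R_m-R_s),\qquad I^s_m\ge(1-\nu)(D_e-D_m)\ge\mu(D_e-D_m).$$

Together with the choice of $m$, these give

$$\mu(R_m-R_s)\ge X_m-R_s=I^s_m+(D_m-R_s-Y_m)>\mu(D_e-D_m).$$

Thus $R_m-R_s>D_e-D_m$. Adding the two inventory bounds now yields $E_m\ge D_e-D_m$, which means that $D_e-R_m\le Y_m\le Y_e$. □

### 3.2 The upper bound

Lemma 2 suggests three set-ups per block: one for manufacturing and two for remanufacturing. We save one of them by choosing the manufacturing quantities so that a block needs no second remanufacturing set-up if the next block manufactures.

**Theorem 3** *Assume (A). For ELSRj, and for ELSRs with $K^m_t\ge K^r_t$ for all $t$,*

$$\mathrm{OPT}\le(1+\rho)\,\mathrm{LP}_{WW}\le(1+\rho)\,\mathrm{LP}_{SP}.$$

*Any LP solution of either formulation can be rounded in $O(T^2)$ time to a plan that costs at most $1+\rho$ times as much.*

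**Proof** Mark with $\pi=y$, and let $m_k$ be the period that Lemma 2 gives for block $k$.

*Manufacturing quantities.* Define

$$B_k=D_{e_k}-R_{s_k},\qquad A_0=0,\qquad A_k=\max\{A_{k-1},\min\{B_k,Y_{e_k}\}\}.$$

Both left-hand sides in Lemma 2 are at most $B_k$, so

$$D_{m_k-1}-R_{s_k}\le A_k,\qquad D_{e_k}-R_{m_k}\le A_k. \tag{5}$$

Moreover,

$$D_{s_k-1}-R_{s_k-1}\le A_{k-1}\le Y_{s_k-1}. \tag{6}$$

The upper bound follows from the definition. The lower bound follows from (5) for block $k-1$, or from $D_{s_1-1}=0$ if $k=1$.

Now put

$$U_k=\max\{A_{k-1},B_k\},\qquad L_0=0,\qquad L_k=\min_{j\ge k}U_j\quad(1\le k\le n).$$

Since $U_j\ge A_j\ge A_k$ for $j\ge k$, we have $A_k\le L_k\le U_k$. By (6),

$$0\le L_k-L_{k-1}\le(B_k-A_{k-1})^+\le D_{e_k}-D_{s_k-1}. \tag{7}$$

*The plan.* Produce nothing before $s_1$. For $t$ in block $k$, let $Y'_t=L_k$ and

$$X'_t=\begin{cases}\min\{R_{s_k},\,D_{e_k}-L_k\}&\text{if }t<m_k,\\ D_{e_k}-L_k&\text{if }t\ge m_k.\end{cases}$$

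From (5) and $L_k\ge A_k$ we get $X'_t\le R_t$ and $X'_t+Y'_t\ge D_t$. Clearly $X'$ is nondecreasing within a block. Just before block $k$ it equals $D_{s_k-1}-L_{k-1}$. This is at most $R_{s_k}$ and, by (7), at most $D_{e_k}-L_k$. So $(X',Y')$ is a plan.

*Variable costs.* By construction, $I'^s_t\le\beta_t$. For $t$ in block $k$, $L_k\le U_k$ and (6) give

$$E'_t\le\max\{Y_t,B_k\}+R_t-D_t=\max\{E_t,\alpha_t+\beta_t\}.$$

For $t<s_1$ we have $E'_t=\alpha_t$. By Lemma 1, $\mathbb EI'^s_t\le I^s_t$ and $\mathbb EE'_t\le2E_t$. Hence $\mathbb EV'\le2V$ by (1).

*Set-up costs.* We open a remanufacturing (or joint) set-up in each marked period. Further set-ups are needed only to manufacture in $s_k$, if $L_k>L_{k-1}$, and to remanufacture in $m_k$, if $L_k<B_k$.

If $L_{k+1}>L_k$, then $L_k=U_k\ge B_k$. So for each $k<n$ we need at most one of the further set-ups in $m_k$ and $s_{k+1}$. None is needed in $m_n$, because $L_n=U_n\ge B_n$. Including manufacturing in $s_1$, there are at most $n$ further set-ups.

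Let $K_{\max}$ be the largest set-up cost. For ELSRs, the expected set-up cost is at most

$$\sum_t(y^m_t+y^r_t)(K^r_t+K_{\max})\le(1+\rho)\sum_t(K^m_ty^m_t+K^r_ty^r_t).$$

For ELSRj it is at most $\sum_ty_t(K_t+K_{\max})\le(1+\rho)\sum_tK_ty_t$.

As $1+\rho\ge2$, the bound holds in expectation. The marks change only when $\theta$ passes the fractional part of some $y[1,t]$. We can therefore construct all of the at most $T+1$ plans, each in $O(T)$ time, and keep the best. □

### 3.3 Matching lower bounds

**Theorem 4** *For every $\rho\ge1$, the factor $1+\rho$ in Theorem 3 is best possible for SP and WW, in both variants. This holds even if all holding costs are 1 and all unit costs are 0. For ELSRs, the set-up costs can be taken time-invariant.*

**Proof** It suffices to consider SP. Let $n\ge1+\rho$ be an integer.

*Separate set-ups.* Take $T=n+1$, $d_1=r_1=n^4$ and $d_t=r_t=1$ for $t\ge2$. Let $K^r=n^3$ and $K^m=\rho n^3$. A plan that never remanufactures has holding costs of at least $n^4$. A plan that never manufactures must remanufacture in all $n+1$ periods. Every other plan pays $K^m+K^r$. So $\mathrm{OPT}\ge(1+\rho)n^3$.

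The LP has a solution with nonzero flow and set-up variables

$$z^{sm}_{1T}=y^m_1=\frac{n}{n^4+n},\qquad z^{sr}_{1T}=\frac{n^4}{n^4+n},\qquad z^r_{11}=f_2=y^r_1=1.$$

It has $E_t=n$ for all $t$ and costs at most $n^3+\rho+n(n+1)$. Now let $n\to\infty$.

*Joint set-ups.* Let $\varepsilon=1/n$. There are $2n-1$ active periods with $d_t=1$, followed by $n^5$ idle periods without demand or returns. Take $r_1=2-\varepsilon$, $r_{2n-1}=\varepsilon$ and $r_t=1$ in between. The set-up cost is $n^2$ in odd periods and $\rho n^2$ in even periods.

If a plan does not remanufacture in some active period $t$, then $Y_t\ge D_t-R_{t-1}\ge\varepsilon$. It then holds at least $\varepsilon$ in every idle period, at a total cost of at least $n^4$. Hence $\mathrm{OPT}\ge n^3+\rho n^2(n-1)$.

In the LP, set $z^r_{11}=z^s_{2n-1,T}=f_{2n}=1$. For every even $t\le2n-2$, set

$$z^s_{t-1,t}=z^r_{t,t+1}=1-\varepsilon,\qquad z^s_{t-1,t-1}=z^s_{tt}=z^r_{tt}=z^r_{t+1,t+1}=\varepsilon .$$

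Both networks then give the quantity $\varepsilon$ in even active periods, 1 in period $2n-1$, and $2-\varepsilon$ in the other odd active periods. So this is feasible with $x^m=0$, $y_t=1$ in odd active periods and $y_t=\varepsilon$ in even ones. It costs at most $n^3+\rho n^2+2n$. Again let $n\to\infty$. □

**Corollary 5** *Under (A) and with time-invariant set-up costs, the supremum of the gap of SP is 2 for ELSRj, and $1+\kappa$ for ELSRs with any given $\kappa\ge1$. The same holds for WW.*

Note that for $\rho=1$ both instances have the cost structure used in the tests of Retel Helmrich et al. (2010). The second instance also applies to ELSRs, with $K^r=n^2$ and $y^m=0$. It shows that the worst-case gap of SP is at least 2 for every $\kappa$.

## 4 Expensive remanufacturing set-ups

If $\kappa$ is small, we cannot afford to remanufacture in every marked period. The following lemma reduces the number of set-ups of one process, using only that process's own set-up variables. We use it again in Section 5.

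A *schedule* is a pair $(P,C)$ of nondecreasing sequences with $P_0=C_0=0$, $C_t\le P_t$ and $C_t-C_{t-1}\le d_t$. It records the cumulative output of one process and the cumulative demand met from that output.

**Lemma 6** *Let $\pi\ge0$ and $\mu=\pi[1,T]$. For $t\le j$, let $0\le a_{tj}\le d_j\pi_t$, with $\sum_ta_{tj}\le d_j$. Let $(P,C)$ be the schedule with increments $x_t=\sum_ja_{tj}$ and $C_j-C_{j-1}=\sum_ta_{tj}$. Suppose that one of the following holds.*

- *(U) There are $b_{it}$, $i\le t$, with $0\le b_{it}\le r_i\pi_t$, $\sum_tb_{it}\le r_i$ and $\sum_ib_{it}=x_t$.*
- *(L) There are $q_j\ge0$, with cumulative sums $Q_j$, and $b_{tj}$, $t\le j$, with $0\le b_{tj}\le q_j\pi_t$, $\sum_tb_{tj}=q_j$ and $\sum_jb_{tj}\le x_t$.*

*Then, for every affine function $\Phi$ and every $K\ge0$, there is a schedule $(P',C')$ with $P'\le R$ in case (U), or $P'\ge Q$ in case (L), such that*

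$$\Phi(P',C')+K\,|\{t:P'_t>P'_{t-1}\}|\le\Phi(P,C)+7K\mu .$$

**Proof** Divide the horizon into $n=\max\{1,\lceil\mu\rceil\}$ consecutive windows of $\pi$-weight at most 1. To make this possible, we may split a period $t$ into consecutive copies. The copies share $\pi_t$ and the entries of $a$ and $b$ with production period $t$, all in the same proportions. The first copy receives $r_t$. The last receives $d_t$, $q_t$ and the coefficients of $\Phi$. This preserves the hypotheses, and merging the copies afterwards adds no set-ups.

Fix a window $W=\{s,\dots,e\}$. We multiply each $x_t$ with $t\in W$ and $\pi_t>0$ by a variable $\lambda_t\ge0$; the other $x_t$ in $W$ are zero. The demand met in period $j\in W$ becomes $N_j(\lambda)+O_j(\lambda)$, where

$$N_j(\lambda)=\sum_{t=s}^j\lambda_ta_{tj},\qquad O_j(\lambda)=\varphi_j\,(d_j-N_j(\lambda)).$$

These are the amounts taken from new output and from the opening stock of the window. We choose $\varphi_j\in[0,1]$ such that $O_j(\mathbf 1)=\sum_{t<s}a_{tj}$, with $\varphi_j=0$ if this sum is zero. Thus $\lambda=\mathbf 1$ reproduces $(P,C)$.

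Let $\bar b_t=\sum_{i<s}b_{it}$ in case (U), and $\bar b_t=\sum_{j=t}^eb_{tj}$ in case (L). We require

$$\sum_{t\in W}\lambda_t\pi_t\le1, \tag{8}$$

and we require the four sums

$$\sum_{t\in W}\lambda_tx_t,\qquad\sum_{j\in W}N_j(\lambda),\qquad\sum_{j\in W}O_j(\lambda),\qquad\sum_{t\in W}\lambda_t\bar b_t \tag{9}$$

to keep their values at $\lambda=\mathbf 1$. Then $P_e$ and $C_e$ do not change, so the windows can be treated independently.

Every such $\lambda$ gives a schedule. By (8), $N_j\le d_j$, so $0\le N_j+O_j\le d_j$. Up to any $l\in W$, the $N_j$ sum to at most the output of periods $s,\dots,l$. The $O_j$ sum to at most $\sum_{j\in W}O_j(\mathbf 1)\le P_{s-1}-C_{s-1}$. Hence $C'_l\le P'_l$.

In case (U), (8) and the last sum in (9) give

$$P'_l\le\Big(P_{s-1}+\sum_{t\in W}\bar b_t\Big)+\sum_{i=s}^lr_i\le R_{s-1}+(R_l-R_{s-1})=R_l .$$

In case (L), they give

$$P'_l\ge\Big(P_{s-1}+\sum_{t\in W}\bar b_t\Big)-\sum_{t=l+1}^e\lambda_t\bar b_t\ge Q_e-(Q_e-Q_l)=Q_l .$$

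The first two equations from (9) were used only to fix $P_e$ and $C_e$, so we drop them in the last window. The third is void in the first window.

Suppose that $\mu\ge1$. In each window, choose a vertex of the polytope of feasible $\lambda$ that minimizes $\Phi$. This does not increase $\Phi$. A vertex has no more positive coordinates than there are constraints besides nonnegativity. So there are at most $5n-3\le5\mu+2\le7\mu$ set-ups.

If $\mu<1$, there is one window and $\bar b=0$. In case (L), this is because $q_j\le q_j\mu$ forces $q=0$. Only (8) remains. At each vertex, the number of set-ups is at most $\sum_t\lambda_t\pi_t\in\{0,1\}$. A vertex that minimizes $\Phi+K\sum_t\lambda_t\pi_t$ therefore proves the claim. □

**Theorem 7** *Consider ELSRs under (A), with time-invariant set-up costs. The gap of SP is at most $7+\kappa$. The supremum of the gap of WW, for a given $\kappa$, is at least $1/\kappa$.*

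**Proof** Take an optimal LP solution of SP, and write $\mu^m=y^m[1,T]$ and $\mu^r=y^r[1,T]$. By (2) and (3), case (U) of Lemma 6 applies with $a=a^r$, $\pi=y^r$ and $P=X$. Take $K=K^r$ and

$$\Phi(P,C)=c_0+\sum_t\big(c_t(R_t-C_t)+g_t(P_t-C_t)\big).$$

Since $Y_t\ge D_t-C_t$ by (2), we have $\Phi(X,C)\le V$. Let $(X',C')$ be the resulting schedule.

Mark with weights $y$. Put $Y'_t=D_{e_k}-C'_{e_k}$ on block $k$, and $Y'_t=0$ before $s_1$. The sequence $D-C'$ has increments in $[0,d_t]$. So $Y'$ is nondecreasing and $M_t:=Y'_t-(D_t-C'_t)$ lies in $[0,\beta_t]$. Hence $(X',Y')$ is a plan, with

$$I'^s_t=X'_t-C'_t+M_t,\qquad E'_t=R_t-C'_t+M_t .$$

Its variable cost is $\Phi(X',C')+\sum_t(c_t+g_t)M_t$. The last sum has expectation at most $V$, because $\mathbb E\beta_t\le I^s_t\le E_t$. The expected total cost is therefore at most

$$2V+7K^r\mu^r+K^m(\mu^m+\mu^r)\le(7+\kappa)\,\mathrm{LP}_{SP}.$$

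For WW, take $T=n+1$, $d_1=\dots=d_n=1$, $d_T=n$, $r_1=2n$ and no other returns. Let $h^r=p^r=0$ and $h^s=p^m=K^r$. A period without remanufacturing needs at least one unit that is manufactured in it or carried into it. Thus $\mathrm{OPT}\ge(n+1)K^r$.

The LP of WW is satisfied by $x^r=d$, $y^r_T=1$, and $y^m_t=1$, $y^r_t=1/n$ for $t\le n$. Indeed, all $y_t\ge1$, and $I^r_l=2n-l\ge2n(1-l/n)$ for $l\le n$. This solution costs $nK^m+2K^r$. Now let $n\to\infty$. □

## 5 A reformulation with a bounded gap

In the first instance of Theorem 4, the LP manufactures a small buffer almost without a set-up, and this buffer saves many remanufacturing set-ups. We now make the LP pay for such buffers.

### 5.1 The level constraints

Let $0=v_0<v_1<\dots<v_J=D_T$ be the distinct nonnegative values of $D_l-R_s$ for $0\le s\le l\le T$. We call them *levels*, and write $\delta_k=v_k-v_{k-1}$. The variable $u_{tk}\ge0$ is the fraction of the interval $(v_{k-1},v_k]$ that cumulative manufacturing passes in period $t$. With $w_{lk}=\sum_{t\le l}u_{tk}$, we add the following to SP:

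$$x^m_t=\sum_k\delta_ku_{tk},\qquad u_{tk}\le y^m_t, \tag{10}$$

$$w_{lk}+y^r[s+1,l]\ge1\qquad\text{for }0\le s\le l\le T\text{ and }0<v_k\le D_l-R_s. \tag{11}$$

We call the result SPL. Constraint (11) is valid, because without remanufacturing in periods $s+1,\dots,l$ we have $X_l\le R_s$, and so $Y_l\ge D_l-R_s$. For given $l$ and $k$, only the largest eligible $s$ is needed. Hence SPL has $O(T^3)$ variables and constraints, and the constraints do not depend on the costs.

For $s=l$, (11) expresses the familiar fact that any excess of cumulative demand over cumulative returns must be manufactured (compare Cunha and Melo, 2016). This alone is not enough, since the first instance of Theorem 4 has no such excess.

### 5.2 The gap of the new formulation

**Theorem 8** *Consider ELSRs under (A).*

*(a) If the set-up costs are time-invariant, the gap of SPL is at most 15.*

*(b) If $h^s_t=h^r_t$ for all $t$, the gap of SPL is at most 2, even for time-varying set-up costs.*

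**Proof** Take an optimal LP solution of SPL. Let $G_t=\max_{0\le l\le t}(D_l-R_l)$. By (11) with $s=l$,

$$w_{tk}\ge1\quad\text{if }v_k\le G_t. \tag{12}$$

Let $u'_{tk}$ be the increment in period $t$ of $\min\{w_{tk},\frac12\}$, and let $u''_{tk}$ be that of $\min\{(w_{tk}-\frac12)^+,\frac12\}$. Both are nonnegative, and $u'_{tk}+u''_{tk}\le u_{tk}$.

*(a)* Mark with weights $2y$. For $t$ in block $i$, let $H_t$ be the maximum of 0 and the numbers $D_{e_j}-R_{s_j}$, $j\le i$. Put $H_t=0$ before $s_1$. Then $G\le H$, and both sequences are nondecreasing and take their values among the levels.

If $v_k\le D_{e_j}-R_{s_j}$, then (10) and (11) give

$$w_{s_jk}\ge w_{e_jk}-y^m[s_j+1,e_j]\ge1-y[s_j+1,e_j]>\tfrac12 .$$

Consequently,

$$w_{tk}\ge\tfrac12\quad\text{if }v_k\le H_t. \tag{13}$$

We first construct the manufacturing schedule. Let $Q=(G+H)/2$, with increments $q_j$, and define

$$b_{tj}=\sum_{k:\,H_{j-1}<v_k\le H_j}\delta_ku'_{tk}\;+\sum_{k:\,G_{j-1}<v_k\le G_j}\delta_ku''_{tk}.$$

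By (12) and (13), $b_{tj}=0$ for $t>j$ and $\sum_tb_{tj}=q_j$. By (10), $b_{tj}\le2y^m_tq_j$ and $\sum_jb_{tj}\le x^m_t$. So case (L) of Lemma 6 applies with $a=a^m$, $\pi=2y^m$ and $P=Y$. Take $K=K^m$ and

$$\Phi(P,C)=c_0+\sum_t\big(c_t(P_t+R_t-D_t)+g_t(P_t-C_t)\big).$$

Since $X_t\ge D_t-C_t$ by (2), we have $\Phi(Y,C)\le V$. We obtain a schedule $(Y',C')$ with $Y'\ge Q$.

Next we choose the remanufacturing periods. In each block $s,\dots,e$, we open $s$ and the first period $m$ with $D_m-R_s>Q_m$, if there is one. For $m\le t\le e$,

$$D_t-R_m=(D_t-R_s)+(D_m-R_m)-(D_m-R_s)<H_m+G_m-Q_m=Q_m .$$

So $D_t-R_{\sigma(t)}\le Q_t\le Y'_t$ throughout the block, where $\sigma(t)$ is the last open period up to $t$. On this block, put

$$X'_t=\min\{R_{\sigma(t)},\,D_e-C'_e\},$$

and put $X'_t=0$ before $s_1$. Then $X'\le R$, and $X'$ is nondecreasing and changes only in open periods. Since also $D_e-C'_e\ge D_t-C'_t\ge D_t-Y'_t$, the pair $(X',Y')$ is a plan.

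This plan satisfies $I'^s_t\le\beta_t+Y'_t-C'_t$. Its variable cost is therefore at most $\Phi(Y',C')+\sum_tg_t\beta_t$. The expected number of blocks is at most $2(\mu^m+\mu^r)$, in the notation of Theorem 7. By Lemmas 1 and 6, the expected total cost is at most

$$2V+14K^m\mu^m+4K^r(\mu^m+\mu^r)\le(14+4/\kappa)\,\mathrm{LP}_{SPL}.$$

This proves (a) for $\kappa\ge4$. For $\kappa<4$, it follows from Theorem 7 and $\mathrm{LP}_{SP}\le\mathrm{LP}_{SPL}$.

*(b)* Mark with weights $2y^r$. Let $\sigma(t)$ be the last marked period up to $t$, or 0 if there is none. Put $X'_t=R_{\sigma(t)}$, and now let $H_t=\max_{0\le l\le t}(D_l-R_{\sigma(l)})$. As $y^r[\sigma(l)+1,l]<\frac12$, (11) again gives (13).

Consider the classic lot-sizing problem with cumulative demand $H$, set-up costs $K^m_t$ and unit cost $\sum_{l\ge t}c_l$ in period $t$. Let period $t$ supply period $j$ with

$$\sum_{k:\,H_{j-1}<v_k\le H_j}2\delta_ku'_{tk}$$

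units. By (10) and (13), this is feasible for the LP relaxation of the facility location formulation, with set-up variables $\min\{1,2y^m_t\}$. By (12), its cumulative output up to period $t$ is at most

$$\sum_k\delta_k\min\{1,2w_{tk}\}\le2Y_t-G_t .$$

This LP has an optimal solution with integer set-up variables (Krarup and Bilde, 1977). Hence there is a nondecreasing $Y'\ge H$ whose set-up cost plus $\sum_tc_tY'_t$ is at most

$$2\sum_tK^m_ty^m_t+\sum_tc_t(2Y_t-G_t).$$

The pair $(X',Y')$ is a plan. Since $g_t=0$ for $t<T$, its variable cost after trimming is at most $c_0+\sum_tc_t(Y'_t+R_t-D_t)$. Furthermore, $2Y_t-G_t+R_t-D_t\le2E_t$, and the expected remanufacturing set-up cost is at most $2\sum_tK^r_ty^r_t$. The expected total cost is thus at most $2\,\mathrm{LP}_{SPL}$. □

Note that part (b) covers the cost structure of the first instance in Theorem 4, for which the gap of SP is unbounded as $\kappa$ grows.

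## 6 Conclusion and further research

Under (A), the loss from linking the two shortest path networks does not build up over the horizon. For joint set-ups, and for separate set-ups with $K^m_t\ge K^r_t$, the worst-case gap is exactly $1+\rho$. Retel Helmrich et al. (2010) suggest rounding the LP solution of SP. Theorem 3 gives such a procedure, and in these cases no procedure can have a better guarantee relative to that bound. For separate, time-invariant set-up costs, the level constraints bound the gap by an absolute constant.

We do not claim that the constants in Theorems 7 and 8 are sharp. In particular, for $\kappa<1$ we have only placed the worst-case gap of SP between 2 and $7+\kappa$. It would also be useful to know whether $O(T^2)$ variables and constraints suffice for a bounded gap. Finally, we have not tested SPL computationally. Keeping only some of the levels, in the spirit of the partial shortest path formulation, may be a practical compromise.
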